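# The exact almost sure noise floor of stochastic composite objective mirror descent for non-convex non-smooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic composite objective mirror descent (SCOMID) with a non-convex non-smooth regularizer, μ-strongly convex distance generating functions, and biased gradient errors of mean square σ². Liang, Xu, Zhang and Mandic bounded the stepsize-weighted generalized projected gradient almost surely. We determine the optimal bound for the unweighted quantity. Under their hypotheses, its smallest squared norm is almost surely at most $(2+2\sqrt2)^2\sigma^2/\mu^2+o(1/\sum_{j\le t}\eta_j)$, and neither the constant nor the remainder can be improved. This follows from a necessary and sufficient series test, which allows non-monotone stepsizes up to $\mu/L$, varying noise levels and every degree of bias. For non-decreasing quadratic metrics, including proximal SGD, the optimal constant drops from $2+2\sqrt2$ to $4$, and to $4/\sqrt5$ without bias. We also characterize the schedules for which the criterion must vanish.

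**Keywords** SCOMID · Almost sure convergence · Non-convex regularizer · Biased gradient estimation · Exact worst-case analysis

## 1 Introduction

We consider the composite problem

$$\min_{x\in X}\ \{\Phi(x)=F(x)+R(x)\},\tag{1}$$

where $X\subset\mathbb R^d$ is closed and convex, $F$ is $L$-smooth, and $R$ need not be convex or continuous. Given an estimate $g_t$ of $\nabla F(x_t)$, SCOMID [7] computes

$$x_{t+1}\in\arg\min_{x\in X}\{\eta_t\langle g_t,x\rangle+\eta_tR(x)+B_{\psi_t}(x,x_t)\},\tag{2}$$

where $B_{\psi_t}$ is the Bregman distance of a μ-strongly convex function $\psi_t$.

Let $G_t$ be the generalized projected gradient of Sect. 2.2, and let $S_t=\sum_{j\le t}\eta_j$. For non-increasing, square-summable stepsizes $\eta_t\le\mu/(8L)$ with $S_t\to\infty$, the main theorem of Liang, Xu, Zhang and Mandic [12] states that

$$\min_{i\le t}\eta_i\|G_i\|^2=o(1/S_t)\quad\text{a.s.}\tag{3}$$

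It needs neither convexity nor unbiasedness. However, for $\eta_t\asymp t^{-1/2-\epsilon}$ it yields only $\min_{i\le t}\|G_i\|^2=o(t^{2\epsilon})$, which every running minimum satisfies. How small $G_t$ actually becomes was therefore left open.

Bounds of order σ² are known in expectation, for convex $R$ [10] and, in terms of subgradients, for non-convex $R$ in Euclidean geometry [16]. The examples in [9, 17] show that such criteria need not vanish at a fixed batch size; see [1] for a related method. Convergence in other criteria is available for unbiased estimates under convexity or weak convexity of $R$ [2, 8, 11], and under tameness or path differentiability [3, 4]. To our knowledge, no earlier result identifies the almost sure floor of (2) or the rate at which it is reached.

**Table 1** Guarantees under persistent noise

| Reference | $R$ | Geometry | Bias | Bound on the criterion | Optimal constant |
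|---|---|---|---|---|---|
| [10] | Convex | Fixed $\psi$ | No | $O(\sigma)$, in expectation | – |
| [16] | Non-convex | Euclidean | No | $O(\sigma)$, in expectation | – |
| [12] | Non-convex | Any $\psi_t$ | Yes | (3), a.s. | – |
| Theorems 1, 3 | Non-convex | Any $\psi_t$ | Yes / No | $(2+2\sqrt2)\frac\sigma\mu$ / $2\frac\sigma\mu$, a.s. | Yes |
| Theorems 2, 4 | Non-convex | Monotone quadratic | Yes / No | $4\frac\sigma\mu$ / $\frac4{\sqrt5}\frac\sigma\mu$, a.s. | Yes |

Our contributions are as follows.

- We give a series test that decides whether $\|G_t\|$ must fall below prescribed levels infinitely often (Theorems 1 and 3). It yields the exact floor and the exact remainder. Theorem 1 has weaker hypotheses than [12] and implies (3).
- We find the exact, strictly smaller, floor for monotone quadratic metrics (Theorems 2 and 4). The proof couples two consecutive iterations.
- We give necessary and sufficient conditions for $\liminf\|G_t\|=0$ and for $G_t\to0$ (Corollary 3). In particular, the hypotheses of [12] do not force the running minimum to tend to zero.

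## 2 Preliminaries

### 2.1 Notations

The norm is Euclidean and $a_+=\max\{a,0\}$. The stepsizes and $x_1\in X$ are deterministic. With $\Phi^*$ a lower bound for Φ, we write

$$e_t=g_t-\nabla F(x_t),\qquad Y_t=\Phi(x_t)-\Phi^*,\qquad \ell_t=L\eta_t/\mu,$$

$$m_t(x)=\langle\nabla F(x_t),x-x_t\rangle+R(x)-R(x_t).$$

### 2.2 Convergence criterion

We keep the criterion of [12]:

$$x_t^+\in\arg\min_{x\in X}\Big\{m_t(x)+\frac2{\eta_t}B_{\psi_t}(x,x_t)\Big\},\qquad G_t=\frac2{\eta_t}(x_t-x_t^+).\tag{4}$$

For unconstrained Euclidean problems with $R=0$, it equals $\nabla F(x_t)$. As in [12], the minimizers in (2) and (4) are assumed to exist. The objects $x_t$, $\psi_t$ and $x_t^+$ are measurable with respect to $\mathcal F_t$, for a filtration $(\mathcal F_t)$.

### 2.3 Definitions and lemmas

A function is $L$-smooth if its gradient is $L$-Lipschitz. For differentiable, μ-strongly convex ψ,

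$$B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge\tfrac\mu2\|x-y\|^2.$$

The first lemma uses the comparison with a half step from [5, 12]. We keep the inner product with $e_t$ instead of estimating it.

**Lemma 1** *If $F$ is $L$-smooth, $\psi_t$ is μ-strongly convex and $\ell_t<1$, then*

$$Y_{t+1}\le Y_t-\frac{\mu\eta_t}8\|G_t\|^2-\frac{\eta_t}2\langle e_t,G_t\rangle+\frac{\eta_t\|e_t\|^2}{2\mu(1-\ell_t)}.$$

*Proof* Put $d=x_{t+1}-x_t$, $d^+=x_t^+-x_t$ and $B(x)=B_{\psi_t}(x,x_t)/\eta_t$. Testing (4) at $x_t$ gives $m_t(x_t^+)\le-2B(x_t^+)$. Testing (2) at $x_t^+$ then gives

$$m_t(x_{t+1})+\langle e_t,d\rangle+B(x_{t+1})\le\langle e_t,d^+\rangle-B(x_t^+).$$

By smoothness, $Y_{t+1}-Y_t\le m_t(x_{t+1})+L\|d\|^2/2$. Hence

$$Y_{t+1}-Y_t\le\langle e_t,d^+\rangle-\frac{\mu\|d^+\|^2}{2\eta_t}-\langle e_t,d\rangle-\frac{\mu(1-\ell_t)\|d\|^2}{2\eta_t}.$$

Maximize over $d$ and substitute $d^+=-\eta_tG_t/2$. □

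**Lemma 2** *Let $a,c>0$ and $b\ge0$, and let $k>0$ solve $ak^2-bk-c=0$. Then $a/2\le a-b/(2k)\le a$, and for all real $z,s$,*

$$az^2-bzs-cs^2\ge\Big(a-\frac b{2k}\Big)(z^2-k^2s^2).$$

*Proof* The first claim follows from $ak>b$. For the second, use $2zs\le z^2/k+ks^2$ and $c+bk/2=ak^2-bk/2$. □

The next lemma is a stopped version of the Robbins–Siegmund argument [14]. Its noise terms need not be summable.

**Lemma 3** *Let $V_t\ge0$ and $\xi_t\in\mathbb R$ be adapted, and let $a_t>0$ and $\gamma_t\ge0$ be deterministic. Suppose that*

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+\gamma_t)V_t-a_t\xi_t.$$

*Put $\Pi_t=\prod_{i\le t}(1+\gamma_i)$ and $\Sigma_t=\sum_{i\le t}a_i\xi_i/\Pi_i$. Then $\liminf_t\Sigma_t<\infty$ a.s. Moreover, for $c>0$,*

$$\mathbb P(\xi_1,\dots,\xi_T\ge0,\ \Sigma_T\ge c)\le\mathbb EV_1/c.$$

*Proof* For the first claim we may restrict to the events $\{V_1\le j\}$, so assume $\mathbb EV_1<\infty$. The process $M_t=V_t/\Pi_{t-1}+\Sigma_{t-1}$ satisfies $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t$.

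For an integer $k\ge0$, the time $\tau_k=\inf\{t:\Sigma_t<-k\}$ is a stopping time, and $M_{t\wedge\tau_k}\ge\Sigma_{(t\wedge\tau_k)-1}\ge-k$. The stopped supermartingale therefore has a finite limit a.s. So $\sup_t\Sigma_t<\infty$ a.s. on $\{\tau_k=\infty\}$. If every $\tau_k$ is finite, then $\liminf\Sigma_t=-\infty$.

The second claim is Markov's inequality for $M_{(T+1)\wedge\tau_0}$. □

The last lemma adapts the summability argument of [13].

**Lemma 4** *Let $w_t>0$, $W_t=\sum_{i\le t}w_i\to\infty$ and $\liminf_t\sum_{i\le t}w_i\xi_i<\infty$. Then $\min_{n\le i\le t}(\xi_i)_+=o(1/W_t)$ for every $n$.*

*Proof* The claim is trivial if $\xi_i\le0$ for some $i\ge n$. Otherwise the series converges, and for $t>k\ge n$,

$$(W_t-W_k)\min_{n\le i\le t}\xi_i\le\sum_{i>k}w_i\xi_i.$$

Let $t\to\infty$ and then $k\to\infty$. □

## 3 Almost sure convergence rate analysis

**Assumption 1**

(a) $\Phi\ge\Phi^*>-\infty$ on $X$.

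(b) $F$ is $L$-smooth, each $\psi_t$ is differentiable and μ-strongly convex, and $0<\eta_t<\mu/L$.

(c) For deterministic $\alpha_t,\sigma_t\ge0$ and $\rho\in[0,1]$,

$$\mathbb E[\|e_t\|^2\mid\mathcal F_t]\le\alpha_tY_t+\sigma_t^2,\qquad\|\mathbb E[e_t\mid\mathcal F_t]\|^2\le\rho^2(\alpha_tY_t+\sigma_t^2).$$

**Remark 1** For $\rho=1$, the second inequality follows from the first. Thus $\rho=1$ and $\sigma_t=\sigma$ give exactly the noise model of [12]. The value $\rho=0$ describes unbiased estimates.

Define the *floor* $\varphi_t$ by

$$\kappa_t=2\Big(\rho+\sqrt{\rho^2+\frac1{1-\ell_t}}\Big),\qquad\varphi_t=\frac{\kappa_t\sigma_t}\mu,$$

and set

$$a_t=\frac{\mu\eta_t}8\Big(1-\frac{2\rho}{\kappa_t}\Big),\qquad\gamma_t=\frac{a_t\kappa_t^2\alpha_t}{\mu^2},\qquad\Pi_t=\prod_{i\le t}(1+\gamma_i),\qquad w_t=\frac{a_t}{\Pi_t}.$$

Since $\kappa_t\ge4\rho$, we have $\mu\eta_t/16\le a_t\le\mu\eta_t/8$.

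**Theorem 1** *Under Assumption 1, the iterates (2) have the following properties.*

*(a) Almost surely, $\liminf_T\sum_{t\le T}w_t(\|G_t\|^2-\varphi_t^2)<\infty$.*

*(b) If $W_t=\sum_{i\le t}w_i\to\infty$, then a.s., for every $n$,*

$$\min_{n\le i\le t}(\|G_i\|^2-\varphi_i^2)_+=o(1/W_t).$$

*(c) Let $\varepsilon_t\ge\varphi_t$ be deterministic. Whenever the denominator is positive,*

$$\mathbb P(\|G_t\|>\varepsilon_t\text{ for all }t\le T)\le\frac{Y_1}{\sum_{t\le T}w_t(\varepsilon_t^2-\varphi_t^2)}.$$

*Moreover, $\|G_t\|\le\varepsilon_t$ infinitely often a.s. if*

$$\sum_{t=1}^\infty\frac{\eta_t(\varepsilon_t^2-\varphi_t^2)}{\Pi_t}=\infty.\tag{5}$$

*(d) Let $h_t>0$ be deterministic and non-decreasing, with $\sum w_t\varphi_t^2/h_t<\infty$. Then $\sum w_t\|G_t\|^2/h_t<\infty$ a.s.*

*Proof* Put $s=(\alpha_tY_t+\sigma_t^2)^{1/2}$ and $z=\mu\|G_t\|$. Since $G_t$ is $\mathcal F_t$-measurable, Lemma 1 gives

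$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-\frac{\eta_t}\mu\Big(\frac{z^2}8-\frac{\rho zs}2-\frac{s^2}{2(1-\ell_t)}\Big).$$

The root in Lemma 2 for this quadratic is $\kappa_t$. Therefore

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+\gamma_t)Y_t-a_t(\|G_t\|^2-\varphi_t^2).\tag{6}$$

Lemma 3 gives (a) and the probability bound in (c), and Lemma 4 gives (b). If (5) holds and $\|G_t\|>\varepsilon_t$ for all large $t$, the sums in (a) tend to $+\infty$. This event is null, which proves (c).

For (d), put $y_t=\mathbb EY_t/\Pi_{t-1}$, which is finite by (6). Taking expectations in (6) gives

$$w_t\,\mathbb E\|G_t\|^2\le y_t-y_{t+1}+w_t\varphi_t^2.\tag{7}$$

Since $y_t\ge0$ and $h_t$ is non-decreasing, $\sum_{t\le T}(y_t-y_{t+1})/h_t\le y_1/h_1$. Hence $\sum w_t\|G_t\|^2/h_t$ has finite expectation. □

**Corollary 1** *Let Assumption 1 hold with $\sigma_t=\sigma$, and suppose that*

$$\sum\eta_t=\infty,\qquad\sum\eta_t^2<\infty,\qquad\sum\eta_t\alpha_t<\infty.\tag{8}$$

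*Put $\kappa=2(\rho+\sqrt{1+\rho^2})$. Then a.s., for every $n$,*

$$\min_{n\le i\le t}\|G_i\|^2\le\frac{\kappa^2\sigma^2}{\mu^2}+o(1/S_t).\tag{9}$$

*If $\eta_t$ is non-increasing, then (3) also holds.*

*Proof* Here $\kappa_t=\kappa+O(\eta_t)$, the sequence $\Pi_t$ is bounded, and $w_t\asymp\eta_t$. So $\sum w_t(\varphi_t^2-\kappa^2\sigma^2/\mu^2)<\infty$. Theorem 1(a) thus remains true with $\kappa\sigma/\mu$ in place of $\varphi_t$, and Lemma 4 gives (9).

For non-increasing stepsizes, $h_t=t/S_t$ is non-decreasing and tends to infinity. The Cauchy–Schwarz and Hardy inequalities give $\sum\eta_t/h_t\le2\sum\eta_t^2$. By Theorem 1(d) and Kronecker's lemma, $\sum_{i\le t}\eta_i\|G_i\|^2=o(t/S_t)$ a.s. Dividing by $t$ gives (3). □

**Remark 2** The hypotheses of [12, Theorem 1] imply those of Corollary 1 with $\kappa=2+2\sqrt2$. The weighted quantity in (3) improves as well. For $\eta_t\asymp t^{-1/2-\epsilon}$ with $0<\epsilon<1/2$, take $h_t=t^{1/2-\epsilon}\log^2(t+1)$. This gives the rate $o(t^{-1/2-\epsilon}\log^2t)$ in place of $o(t^{-1/2+\epsilon})$.

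The next theorem covers proximal SGD, projected SGD, and AdaGrad with a metric computed from past gradients.

**Theorem 2** *In the setting of Corollary 1, let $\eta_t$ be non-increasing and let $\psi_t(x)=\frac12\langle x,H_tx\rangle$ with $\mu I\preceq H_t\preceq H_{t+1}$. Then (9) holds with κ replaced by*

$$\hat\kappa=\tfrac45\big(2\rho+\sqrt{4\rho^2+5}\big).$$

*Proof* Work with $t\ge t_0$, where $\ell_{t_0}\le1/10$. Write $\eta=\eta_t$, $\ell=\ell_t$, $d=x_{t+1}-x_t$ and $\|x\|_t^2=\langle x,H_tx\rangle$. Put

$$u=\|d/\eta+H_t^{-1}e_t\|_t,\qquad v=\|H_t^{-1}e_t\|_t\le\|e_t\|/\sqrt\mu.$$

Then $\sqrt\mu\|d\|\le\eta(u+v)$, so $L\|d\|^2/2\le\ell\eta(u^2+v^2)$.

The point $x_{t+1}$ minimizes $m_t(x)+\|x-x_t+\eta H_t^{-1}e_t\|_t^2/(2\eta)$ over $X$. Comparing it with $x_t^+$, as in Lemma 1, gives

$$Y_{t+1}+\frac\eta2(1-2\ell)u^2\le Y_t-\frac\eta8\|G_t\|_t^2-\frac\eta2\langle e_t,G_t\rangle+\frac\eta2(1+2\ell)v^2.\tag{10}$$

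We now compare it with the *next* reference point $x_{t+1}^+=x_{t+1}+p$. By monotonicity of $H_t$ and $\eta_t$,

$$m_t(x_{t+1}^+)-m_t(x_{t+1})\ge-u\|p\|_{t+1}-\frac{\|p\|_{t+1}^2}{2\eta_{t+1}}.$$

The left side equals $m_{t+1}(x_{t+1}^+)+\langle\nabla F(x_t)-\nabla F(x_{t+1}),p\rangle$. By (4) and smoothness, this is at most

$$-\|p\|_{t+1}^2/\eta_{t+1}+\ell(u+v)\|p\|_{t+1}.$$

Consequently $\|G_{t+1}\|_{t+1}/4\le(1+\ell)u+\ell v$. The square of the right side is at most $(1+2\ell)((1+\ell)u^2+\ell v^2)$, so

$$u^2\ge\frac{1-3\ell}{16}\|G_{t+1}\|_{t+1}^2-\ell v^2.\tag{11}$$

Define $V_t=Y_t+\eta_t(1-5\ell_t)\|G_t\|_t^2/32$. The coefficient $\eta_t(1-5\ell_t)$ is non-increasing for $t\ge t_0$, and $(1-2\ell)(1-3\ell)\ge1-5\ell$. Substituting (11) into (10) therefore gives

$$V_{t+1}\le V_t-\frac{5(1-\ell)\mu\eta}{32}\|G_t\|^2-\frac\eta2\langle e_t,G_t\rangle+\frac{(1+3\ell)\eta}{2\mu}\|e_t\|^2.$$

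Take conditional expectations and apply Lemma 2. The relevant root $k_t$ solves $5(1-\ell)k^2-16\rho k-16(1+3\ell)=0$, so $k_t=\hat\kappa+O(\eta_t)$. Since $Y_t\le V_t$, we obtain

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+C\eta_t\alpha_t)V_t-a_t'\big(\|G_t\|^2-k_t^2\sigma^2/\mu^2\big),$$

with a constant $C$ and deterministic $a_t'\asymp\eta_t$. Apply Lemma 3 from time $t_0$, replace $k_t$ by $\hat\kappa$ using $\sum\eta_t^2<\infty$, and apply Lemma 4. □

## 4 Worst-case examples

An *instance* consists of $F$, $R$, $X$, $x_1$, the functions $\psi_t$ and the estimator. We construct instances by interpolating the equality cases of the proofs above. This idea is familiar from performance estimation [15]. Noise that cancels descent was used for lower bounds on smooth SGD in [6].

### 4.1 General distance generating functions

**Proposition 1** *Let $0<\eta_t<\mu/L$, $s_t,\varepsilon_t\ge0$ and $0\le b_t\le\min\{s_t,\mu\varepsilon_t/4\}$. Put*

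$$A_t=\frac{\mu\eta_t\varepsilon_t^2}8-\frac{\eta_tb_t\varepsilon_t}2,\qquad N_t=\frac{\eta_ts_t^2}{2\mu(1-\ell_t)},\qquad D_t=A_t-N_t.$$

*Given $u_1\in\mathbb R$, define $u_{t+1}=u_t-D_t-3(D_t)_+$, and suppose that*

$$\inf_t\big(u_t-\mu\eta_t\varepsilon_t^2/4\big)>-\infty.\tag{12}$$

*Then there is an instance on $X=\mathbb R^4$ satisfying Assumption 1(a),(b), with $R$ finite and lower semicontinuous and $\Phi^*=\min\Phi\le0$, such that the following holds. On every sample path and for all $t$, the minimizers in (2) and (4) are unique, and*

$$\|e_t\|=s_t,\qquad\|\mathbb E[e_t\mid\mathcal F_t]\|=b_t,\qquad\Phi(x_t)\ge u_t,\qquad\|G_t\|>\varepsilon_t.$$

*Proof* We take $F(x)=L\|x\|^2/2$, construct Φ, and set $R=\Phi-F$. Then

$$m_t(x_t+p)=\Phi(x_t+p)-\Phi(x_t)-L\|p\|^2/2.\tag{13}$$

Write $\mathbb R^4=\mathbb R\mathbf i\oplus P\oplus\mathbb R\mathbf k$ orthogonally, where $\mathbf i,\mathbf k$ are unit vectors and $P$ is a plane. We call the $\mathbf k$-coordinate the *height*.

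*Step 1: one iteration.* We suppress the index $t$. Note that $A\ge0$. Put $\zeta=2^{-t}$, $\delta=(2\eta\zeta/\mu)^{1/2}$ and $\beta(p)=\mu\|p\|^2/(2\eta)$. For a unit vector $v\in P$, chosen in Step 2, let

$$e^\pm=b\mathbf i\pm\sqrt{s^2-b^2}\,v.$$

The error $e_t$ equals $e^\pm$ according to an independent fair sign, and $\mathcal F_t$ is generated by the earlier signs. Let $f^\pm=e^\pm/s$, or $f^\pm=\mathbf i$ if $s=0$.

Let $n_0\ge0$ solve $sn_0+\mu n_0^2/(2\eta)=A$. Put $n_*=\eta s/(\mu(1-\ell))$ and $n=\max\{n_0,n_*\}$. Define the displacements

$$z=\frac{\eta\varepsilon}2\mathbf i+\delta\mathbf k,\qquad y^\pm=-nf^\pm+2\delta\mathbf k,$$

and prescribe the model values

$$m(0)=0,\qquad m(z)=-2\beta(z)-\zeta,\qquad m(y^\pm)=sn-\beta(y^\pm)-A-3\zeta.$$

The function $m+2\beta$ equals $0$ at $0$ and $-\zeta$ at $z$. At $y^\pm$ it equals $sn+\mu n^2/(2\eta)-A+\zeta>0$. So $z$ is its unique minimizer among these points.

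The function $m+\langle e^\pm,\cdot\rangle+\beta$ equals $0$ at $0$, $-A-2\zeta$ at $z$, and $-A-3\zeta$ at $y^\pm$. Its value at $y^\mp$ is strictly larger than at $y^\pm$, unless the two points coincide. So $y^\pm$ is its unique minimizer among these points.

By (13), the increment of Φ along $z$ lies in $[-\mu\eta\varepsilon^2/4-3\zeta,\,0]$. The increment along $y^\pm$ is the same for both signs and is at least $J-7\zeta$, where

$$J=sn-(1-\ell)\mu n^2/(2\eta)-A.$$

If $n=n_*$, then $J=-D$. Otherwise $A\ge sn_*=2N$, so $J\ge-2A\ge-4D$ and $D\ge0$. In both cases $J\ge-D-3D_+$.

*Step 2: the objective.* Let $x_1=0$, $\mathcal N_1=\{0\}$ and $\mathcal N_{t+1}=\mathcal N_t+\{y_t^+,y_t^-\}$. Points of the finite set $\mathcal N_t$ differ by vectors in $P$. Choose $v_t$ parallel to none of the nonzero differences.

The set $\mathcal N_t$ has height $c_t=2\sum_{i<t}\delta_i$, and $\mathcal N_t+z_t$ has height $c_t+\delta_t$. These heights are distinct and increase to some $c_\infty<\infty$. Call the points of all these sets *marked*.

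Set $\Phi(0)=u_1+7$, and define Φ at the marked points by the increments of Step 1. It has a constant value $U_t\ge u_t$ on $\mathcal N_t$. By (12), its values at marked points have a lower bound $\Phi^*\le0$.

Put $c_0=-\infty$. Choose a continuous function Θ on $(-\infty,c_\infty)$ with $\Theta\ge U_t+N_t$ on $(c_{t-1},c_\infty)$ for every $t$. At an unmarked point of height $c<c_\infty$, set $\Phi=\Theta(c)$. At heights $c\ge c_\infty$, set $\Phi=\Phi^*$.

On the open half-space, Φ is a continuous function lowered on a locally finite set. On the complement it takes its minimum value. Hence Φ is lower semicontinuous.

*Step 3: the geometry.* Define

$$T_t=x_t+\operatorname{span}\{\mathbf i,v_t\}+[0,2\delta_t]\mathbf k,\qquad\psi_t(x)=\frac\mu2\|x\|^2+K_t\operatorname{dist}(x,T_t)^2.$$

For $K_t>0$, this function is differentiable, μ-strongly convex and $\mathcal F_t$-measurable. Since $x_t\in T_t$,

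$$B_{\psi_t}(x,x_t)=\frac\mu2\|x-x_t\|^2+K_t\operatorname{dist}(x,T_t)^2.$$

By the choice of $v_t$, the only marked points in $T_t$ are $x_t+\{0,z_t,y_t^+,y_t^-\}$. The other marked points are at distance bounded away from zero from $T_t$: finitely many have height in $[c_t,c_{t+1}]$, and the rest are separated in height. Points of height at most $c_{t-1}$ or at least $c_\infty$ are also separated in height. At every remaining point, $\Phi\ge U_t+N_t$.

Divide the objective of (2) by $\eta_t$ and normalize it to vanish at $x_t$. By (13) and completion of the square, both it and the objective of (4) are at least

$$\Phi(x)-U_t-N_t+K_t\operatorname{dist}(x,T_t)^2/\eta_t.$$

For large $K_t$, this is non-negative away from the points of Step 1. The minima found there are negative, so they are the unique global minima. Thus $x_t^+=x_t+z_t$ and $x_{t+1}=x_t+y_t^\pm$. Finally, $\|G_t\|=2\|z_t\|/\eta_t>\varepsilon_t$. □

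**Theorem 3** *Fix parameters as in Assumption 1 with $\sup_t(\gamma_t+\eta_t\varphi_t^2)<\infty$. Suppose that $\Pi_t$ is bounded or that $\rho=0$. Let $\varepsilon_t\ge\varphi_t$. Then $\|G_t\|\le\varepsilon_t$ infinitely often a.s. on every instance if and only if (5) holds. If (5) fails, some instance in $\mathbb R^4$ has $\|G_t\|>\varepsilon_t$ for all $t$ on every sample path.*

*Proof* Sufficiency is Theorem 1(c). Suppose that (5) fails. Put $E_t=\mu\eta_t(\varepsilon_t^2-\varphi_t^2)/8$ and $E=\sum E_t/\Pi_t<\infty$. Since $\eta_t\varphi_t^2$ is bounded, (12) holds as soon as $\inf_t(u_t-2E_t)>-\infty$.

If $\Pi_t$ is bounded, take $s_t=\sigma_t$ and $b_t=\rho\sigma_t\le\mu\varepsilon_t/4$. Then

$$0\le D_t=E_t-\rho\sigma_t\eta_t(\varepsilon_t-\varphi_t)/2\le E_t,$$

where the first inequality follows from Lemma 2. Since $\sum E_t<\infty$, Proposition 1 applies.

If $\rho=0$, put $\bar\gamma=\sup\gamma_t$ and $u_1=(6+2\bar\gamma)E$. Take $b_t=0$ and, recursively, $s_t^2=\sigma_t^2+\alpha_tu_t$. Then $D_t=E_t-\gamma_tu_t$. As long as $u_t\ge0$, we have $u_{t+1}\ge(1+\gamma_t)u_t-4E_t$. Induction gives

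$$u_t\ge\Pi_{t-1}\Big(u_1-4\sum_{i<t}E_i/\Pi_i\Big)\ge2E\,\Pi_t\ge2E_t.$$

So Proposition 1 applies. Assumption 1(c) holds because $Y_t\ge u_t$. □

**Corollary 2** *Fix any parameters allowed in Corollary 1 and any positive sequence $\omega_t\to0$. There is an instance on which, on every sample path,*

$$\min_{i\le t}\|G_i\|^2>\kappa^2\sigma^2/\mu^2+\omega_t/S_t\quad\text{for infinitely many }t.$$

*Proof* Choose $t_1<t_2<\cdots$ with $\sum_k\omega_{t_k}<\infty$, and put $\varepsilon_t^2=\varphi_t^2+\sum_{k:\,t_k\ge t}\omega_{t_k}/S_{t_k}$. Then $\sum\eta_t(\varepsilon_t^2-\varphi_t^2)=\sum_k\omega_{t_k}<\infty$. Apply Theorem 3 and use $\kappa_t\ge\kappa$. □

**Corollary 3** *Fix parameters as in Assumption 1 with $\sup\ell_t<1$ and $\sum\eta_t\alpha_t<\infty$.*

*(a) We have $\liminf\|G_t\|=0$ a.s. on every instance if and only if $S_T\to\infty$ and $\liminf_TS_T^{-1}\sum_{t\le T}\eta_t\sigma_t^2=0$.*

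*(b) We have $G_t\to0$ a.s. on every instance if and only if $\inf\eta_t>0$ and $\sum\sigma_t^2<\infty$.*

*Proof* Here $w_t\asymp\eta_t$ and $\varphi_t\asymp\sigma_t$. Under the condition in (a), summing (7) and applying Fatou's lemma gives $\liminf_TS_T^{-1}\sum_{t\le T}\eta_t\|G_t\|^2=0$ a.s. This forces $\liminf\|G_t\|=0$. Sufficiency in (b) is Theorem 1(d) with $h_t=1$.

For necessity, use Proposition 1 with $s_t=\sigma_t$ and $b_t=0$. Then $u_{t+1}-u_t\ge N_t-4A_t$, so

$$u_t-\frac{\mu\eta_t\varepsilon_t^2}4\ge u_1+\frac1{2\mu}\sum_{i<t}\eta_i\sigma_i^2-\frac\mu2\sum_{i\le t}\eta_i\varepsilon_i^2.\tag{14}$$

If the condition in (a) fails, the right side is bounded below for a sufficiently small constant $\varepsilon_t=\varepsilon>0$.

If the condition in (b) fails, take $\varepsilon_{t_k}=1$ along a subsequence and $\varepsilon_t=0$ elsewhere. When $\inf\eta_t=0$, choose the subsequence with $\sum\eta_{t_k}<\infty$. Otherwise $\sum\eta_t\sigma_t^2=\infty$, and we choose it with $\sum_{i<t_k}\eta_i\sigma_i^2\ge k\mu^3/L$. In both cases the right side of (14) is bounded below. □

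**Remark 3** The test also locates the critical size of $\alpha_t$. Let $\rho=0$, $\sigma_t=\sigma$, $S_t\to\infty$, $\sum\eta_t^2<\infty$ and $\alpha_t=\alpha/S_t$ with $\alpha>0$. This case is excluded in [12]. Here $\Pi_t\asymp S_t^{\alpha/(2\mu)}$. For $\alpha\le2\mu$, Theorem 1(b) gives $\liminf\|G_t\|\le2\sigma/\mu$ a.s. For $\alpha>2\mu$, we have $\sum\eta_t/\Pi_t<\infty$, and Theorem 3 gives an instance with $\|G_t\|\to\infty$.

### 4.2 Proximal SGD

The preceding instances use rapidly changing functions $\psi_t$. The next one uses a fixed Euclidean distance and a Lipschitz regularizer.

**Theorem 4** *Let $\sigma>0$, $\rho\in[0,1]$ and $0<c<\hat\kappa$. There is $\tau\in(0,1)$ with the following property. For every stepsize sequence with $\tau\le\eta_{t+1}/\eta_t\le1$, there is an instance on $\mathbb R^3$ with $F=0$, $\psi_t=\mu\|\cdot\|^2/2$ and $R$ Lipschitz and bounded below, such that on every sample path and for all $t$,*

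$$\|e_t\|\le\sigma,\qquad\|\mathbb E[e_t\mid\mathcal F_t]\|\le\rho\sigma,\qquad\|G_t\|\ge c\sigma/\mu.$$

The schedules $\eta_t=\eta(t+t_0)^{-a}$ with $1/2<a\le1$ and $t_0$ large meet this condition, and they satisfy (8) with $\alpha_t=0$. Hence $\hat\kappa$ is optimal in Theorem 2.

*Proof* By rescaling, assume $\mu=\sigma=\eta_1=1$. By continuity of $\hat\kappa$ in ρ, we may assume $\rho<1$. Put

$$r=c/2,\qquad Q=\sqrt{r^2+2\rho r+1},\qquad\delta=\tfrac r4\big(Q-\tfrac32r\big),\qquad a=r^2+\delta.$$

The inequality $c<\hat\kappa$ is equivalent to $\delta>0$. The noise will keep the iterate on a sphere whose center is $x_t^+$. When the stepsize has decreased, one exact gradient step moves the iterate to a smaller sphere.

*Step 1: the regularizer.* Let Λ be large and $\lambda\in[1/2,1)$. Define ν by

$$\nu\Lambda=a+\delta+\tfrac12(\Lambda^2+r^2)-r\sqrt{\Lambda^2+r^2}.$$

Then $\nu=\Lambda/2-r+O(1/\Lambda)$, so $0<\nu<\Lambda/2$. Fix a unit vector $\mathbf i$ and write $\bar x=\langle x,\mathbf i\rangle$.

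For $j\ge0$, let $p_j=\Lambda(1-\lambda^j)/(1-\lambda)$. *Cell $j$* consists of the center $p_j\mathbf i$, with value $R_0=-\nu p_j$, and the sphere of radius $r\lambda^j$ around it, with value $R_0=-\nu p_j+a\lambda^j$. Add the limiting center as cell ∞. The union $\mathcal C$ of the cells is compact, and $R_0$ is continuous on it. For large $K$, set

$$R(x)=\min_{y\in\mathcal C}\{R_0(y)+K\|x-y\|\}.$$

This function is $K$-Lipschitz and bounded below.

*Phase $k$* consists of the indices with $\lambda^{k+1}<\eta_t\le\lambda^k$. In this phase, translate the center of cell $k$ to the origin and subtract its value. Then divide positions, values and stepsizes by $\lambda^k$. This leaves $e_t$ and $G_t$ unchanged. The cells are given by the same formulas with $j\ge-k$, and the stepsize becomes $\eta\in(\lambda,1]$.

We start at $x_1=-r\mathbf i$. We shall show that the normalized iterate $x$ always satisfies $\|x\|=r$ and $\bar x\le0$. At the last index of a phase, take $e_t=0$. At all other indices, take

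$$e_t=-\rho x/r\pm\sqrt{1-\rho^2}\,v,$$

with an independent fair sign and a measurably chosen unit vector $v\perp x,\mathbf i$.

Each subproblem minimizes $R(y)+\|y-q\|^2/(2h)$, with $(h,q)=(\eta,x-\eta e_t)$ or $(\eta/2,x)$. In all cases $1/4\le h\le1$, $\|q\|\le Q$ and $\bar q\le0$. Call $R_0(y)+\|y-q\|^2/(2h)$ the *cost* of $y\in\mathcal C$. The center of cell 0 costs at most $Q^2$.

*Step 2: reduction to two cells.* For $j\ne0$, we have $|p_j|\ge\Lambda$ and $\lambda^j\le2|p_j|/\Lambda$. If $\Lambda\ge10(2r+Q)$, every point $y$ of cell $j$ therefore satisfies $\|y-q\|\ge0.9|p_j|$.

For $j\notin\{0,1\}$, either $p_j\le-\Lambda$ or $p_j\ge3\Lambda/2$. The cost is then at least $-\nu p_j+0.4p_j^2\ge\Lambda^2/15$. This exceeds $Q^2$ for large Λ, uniformly in λ.

The same distance bound gives $R_0(y)\ge-\Lambda\|y-q\|$ on $\mathcal C$. Consider the function $x'\mapsto K\|x'-y\|+\|x'-q\|^2/(2h)$. If $\|y-q\|\le Kh$, its unique minimizer is $y$. Otherwise its minimum is at least $K\|y-q\|/2$, and adding $R_0(y)$ gives at least $(K/2-\Lambda)K/4>Q^2$ for large $K$. Thus each subproblem reduces to minimizing the cost over cells 0 and 1.

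*Step 3: the minimizers.* Let $Z_j$ be the cost of center $j$, and let $C_j$ be the least cost on sphere $j$. We first evaluate these four numbers at the limiting values $\lambda=\eta=1$. For the full step,

$$C_0-Z_0=a+r^2/2-r\|q\|,\qquad Z_1-Z_0=\Lambda(r-\bar q)+O(1),$$

$$C_1-Z_0=-\delta-\Lambda\bar q-r\big(\|q-\Lambda\mathbf i\|-\sqrt{\Lambda^2+r^2}\big).$$

For large Λ we have $Z_1>Z_0+1$, and the following comparisons hold.

- In a noisy full step, $\|q\|=Q$, so $C_0-Z_0=-3\delta$. Since $\|q-\Lambda\mathbf i\|\le\Lambda-\bar q+Q^2/(2\Lambda)$, we have $C_1-Z_0\ge-2\delta$. Sphere 0 wins.
- In an exact full step with $\bar x=0$, we have $C_1-Z_0=-\delta$ and $C_0-Z_0=\delta+r^2/2$. Sphere 1 wins.
- In the half step, $Z_0=r^2$ and $C_0=r^2+\delta$, while cell 1 costs at least $0.3\Lambda^2$. Center 0 wins.

Fix such a Λ. The four costs are continuous in $(\lambda,\eta,\bar x)$, and $\bar x$ ranges over $[-r,0]$. By compactness, there are $\lambda<1$ and $\chi>0$ such that these strict comparisons persist for all $\eta\in[\lambda,1]$, the second one for $-\chi\le\bar x\le0$. On a winning sphere, the unique minimizer is the radial projection of $q$.

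*Step 4: the trajectory.* A noisy step maps $x$ to $rq/\|q\|$. It multiplies $\bar x$ by

$$\frac{r+\rho\eta}{\sqrt{(r+\rho\eta)^2+(1-\rho^2)\eta^2}}\le\theta<1,$$

where θ does not depend on $\eta\in[\lambda,1]$. Choose $N$ with $r\theta^{N-1}\le\chi$, and put $\tau=\lambda^{1/N}$. Then no phase is skipped, and each phase that is entered has at least $N$ indices.

At the last index of a phase we therefore have $-\chi\le\bar x\le0$. The exact step lands on the next sphere, on the side where the new normalized coordinate $\bar x$ is negative. This proves the claimed invariant. Throughout, $x_t^+$ is the center of the current sphere, so $\|G_t\|=2r/\eta\ge c$. □

**Remark 4** If $\eta_t\to0$, the iterates in this example converge to a global minimizer of $R$. The floor is a property of the criterion (4), whose scale shrinks with the stepsize. It is therefore compatible with convergence in the other senses studied in [2, 3, 4, 8, 11].

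## 5 Conclusions

Under the hypotheses of [12], the optimal almost sure bound for the smallest squared generalized projected gradient is $(2+2\sqrt2)^2\sigma^2/\mu^2+o(1/S_t)$. The series test behind it gives the exact dependence on the bias and the stepsizes. For monotone quadratic metrics, the optimal constant is $\frac45(2\rho+\sqrt{4\rho^2+5})$. In that class we proved optimality of the constant for slowly varying stepsizes; whether the remainder is also optimal there remains open.
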